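# A short proof of risk reduction in a simple linear regression model with measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns finite-sample estimation of the slope in a functional measurement error model. Tsukuma (2018) gave a condition under which one modification of the least squares estimator has a smaller mean square error than another, and proved it by expanding the risk in a Poisson series. We prove the theorem in full by one reflection and the trapezoid inequality for a convex function. The argument needs no series, special functions or moment formulas, and it remains valid for spherically symmetric measurement errors. A short proof of the companion theorem on bias reduction is also given.

*AMS 2020 subject classifications:* Primary 62F10; secondary 62J07.

*Key words and phrases:* Bias correction, errors-in-variables model, mean square error, reflection, spherical symmetry, statistical control problem.

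## 1 Introduction

When a regressor is observed with error, the least squares (LS) estimator of the slope is attenuated toward zero. Fuller (1987) surveys the classical corrections. Exact finite-sample results were obtained by Tsukuma (2018, 2019), who gave one general condition for reducing the bias and another for reducing the mean square error (MSE). The second is his main result, and it develops the approach of Kubokawa and Robert (1994) to linear calibration. For instrumental variables models, related results are due to Spiess (2017) on the bias and to Andrews and Mikusheva (2026) on the MSE with known covariance.

The only earlier proof of the MSE theorem that we know is Tsukuma's, and we refer throughout to the 2018 version. It first expresses two weighted moments as Poisson mixtures, by expanding an exponential and evaluating angular integrals through gamma functions (his Lemma 2.1). It then turns each term into a beta integral (his Lemma 4.1) and compares the two risk series term by term.

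We replace these calculations by an inequality between two conditional moments, neither of which has to be computed. On a line through the origin, a spherical density is symmetric about the point nearest to its center. Averaging over mirror images reduces the inequality to the convexity of $|t|^q$.

The model is
$$
Y_i=\alpha_0+\beta\gamma_i+\delta_i,\qquad X_{ij}=\gamma_i+\varepsilon_{ij}\qquad(i=1,\dots,n;\ j=1,\dots,r),\tag{1.1}
$$
with $n,r\ge2$. The errors $\delta_i\sim\mathcal N(0,\tau^2)$ and $\varepsilon_{ij}\sim\mathcal N(0,\sigma_x^2)$ are independent, and the $\gamma_i$ are constants, not all equal. All parameters are unknown.

Section 2 puts (1.1) in canonical form and proves the moment inequality, Lemma 2.1. Section 3 treats the bias. Section 4 proves the main theorem from Lemma 2.1 alone and does not depend on Section 3. Section 5 comments on nonnormal errors and on the origin of the ideas, and the Appendix covers known error variance.

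## 2 Reduction of the estimation problem

### 2.1 Canonical model

Put $p=n-1$, $m=n(r-1)$, $N=p+m$ and $\sigma^2=\sigma_x^2/r$, so that $N\ge3$. Let $\overline X_i$ be the mean of $X_{i1},\dots,X_{ir}$. Apply one set of $p$ orthonormal contrasts to the vectors $(Y_i)$, $(\overline X_i)$ and $(\gamma_i)$, and call the results $Z$, $U$ and $\xi$. Then $\xi\neq0$. For each $i$, take $r-1$ orthonormal contrasts of $(X_{i1},\dots,X_{ir})/\sqrt r$, and collect them all in a vector $W$. This gives independent vectors
$$
Z\sim\mathcal N_p(\beta\xi,\tau^2I_p),\qquad U\sim\mathcal N_p(\xi,\sigma^2I_p),\qquad W\sim\mathcal N_m(0,\sigma^2I_m),
$$
and the residual sum of squares is
$$
S=\frac1r\sum_{i,j}(X_{ij}-\overline X_i)^2=\|W\|^2\sim\sigma^2\chi^2_m .
$$
We shall treat $U$ and $W$ as a single vector,
$$
D=\begin{pmatrix}U\\W\end{pmatrix}\sim\mathcal N_N(\mu,\sigma^2I_N),\qquad \mu=\begin{pmatrix}\xi\\0\end{pmatrix}.
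$$

### 2.2 A class of estimators

The LS estimator is $\hat\beta^{LS}=U^tZ/\|U\|^2$. Write
$$
V=\frac{\|U\|^2}{\|U\|^2+S},\qquad T=\frac{U^t\xi}{\|U\|^2}.
$$
We study the estimators $\hat\beta_\psi=\psi(V)\hat\beta^{LS}$, where $\psi$ is any measurable real function on $(0,1)$. The distribution of $Z$ enters only through
$$
E[\hat\beta^{LS}\mid D]=\beta T,\qquad \operatorname{Var}(\hat\beta^{LS}\mid D)=\tau^2/\|U\|^2.\tag{2.1}
$$

### 2.3 A useful lemma

**Lemma 2.1** *Almost surely, the conditional distribution of $T$ given $V$ has a finite second moment, and*
$$
0\le E[T\mid V]\le (N-2)\,V\,E[T^2\mid V].
$$

**Proof.** Let $A=VT=D^t\mu/\|D\|^2$. Since $N\ge3$, we have $E[A^2]\le\|\mu\|^2E[\|D\|^{-2}]<\infty$.

Write $D=R\omega$, where $R$ is real, of either sign, and the unit vector $\omega$ is oriented so that $a=\omega^t\mu>0$. This is possible almost surely. Then $A=a/R$, and $V$ is a function of $\omega$.

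The volume element at the point $x\omega$ is $|x|^{N-1}\,dx\,d\omega$, and
$$
\|x\omega-\mu\|^2=(x-a)^2+\|\mu\|^2-a^2 .
$$
Given $\omega$, therefore, $R$ has a density $|x|^{N-1}g(x)$ on the real line, where $g$ is invariant under the reflection $x\mapsto y=2a-x$. Put $q=N-3$. Averaging each integrand with its reflection gives
$$
\begin{aligned}
E[A\mid\omega]&=\frac a2\int_{-\infty}^{\infty}\big(|x|^qx+|y|^qy\big)\,g(x)\,dx,\\
E[A^2\mid\omega]&=\frac {a^2}2\int_{-\infty}^{\infty}\big(|x|^q+|y|^q\big)\,g(x)\,dx .
\end{aligned}
$$

The interval $[-y,x]$ has length $2a$. As $q$ is a nonnegative integer, $|t|^q$ is convex and lies below its chord on this interval. Hence
$$
0\le |x|^qx+|y|^qy=(q+1)\int_{-y}^{x}|t|^q\,dt\le (q+1)\,a\,\big(|x|^q+|y|^q\big).\tag{2.2}
$$
It follows that $0\le E[A\mid\omega]\le(N-2)E[A^2\mid\omega]$. Take conditional expectations given $V$ and divide by $V$. ∎

## 3 Bias reduction

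The bias theorem needs only the first inequality of Lemma 2.1, together with the integration by parts of Stein (1981). Spiess (2017) combined Stein's identity with Poisson calculations for a first-order correction. Here the corrections of all orders form a telescoping sum.

Set $B_0=1$ and, for $j\geq1$,
$$
a_j=\prod_{i=1}^j(p-2i),\qquad b_j=\prod_{i=1}^j(m+2i-2),\qquad B_j=\frac{a_j}{b_j}\Big(\frac S{\|U\|^2}\Big)^j .
$$

**Theorem 3.1** (Tsukuma (2018, Theorem 3.1)) *Let $\ell$ be an integer with $1\le\ell<(p-2)/2$. Let $\phi$ be measurable, with $0\le\phi(t)\le2\sum_{j=1}^\ell(a_j/b_j)t^{-j}$ for all $t>0$. Then $\tilde\beta=\{1+\phi(\|U\|^2/S)\}\hat\beta^{LS}$ satisfies*
$$
|E[\tilde\beta]-\beta|\le|E[\hat\beta^{LS}]-\beta|
$$
*at every parameter value.*

**Proof.** All expectations below are finite, because $|T|\le\|\xi\|/\|U\|$ and $E[\|U\|^{-s}]<\infty$ for $0\le s<p$.

For $0\le j\le\ell$, the vector field $h(u)=u/\|u\|^{2j+2}$ has divergence $(p-2j-2)\|u\|^{-2j-2}$. Integrate by parts against the density of $U$ over $\|u\|>\epsilon$. The boundary term is $O(\epsilon^{p-2j-2})$, so letting $\epsilon\to0$ gives
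$$
E\big[\|U\|^{-2j}(1-T)\big]=E[(U-\xi)^th(U)]=(p-2j-2)\,\sigma^2E\big[\|U\|^{-2j-2}\big].
$$
Since $S$ is independent of $U$ and $E[S^j]=b_j\sigma^{2j}$, this reads
$$
E[B_jT]=E[B_j]-E[B_{j+1}].\tag{3.1}
$$

Let $\Phi=\phi(\|U\|^2/S)$. By (2.1) and the case $j=0$ of (3.1), the bias of $\hat\beta^{LS}$ is $-\beta E[B_1]$, and that of $\tilde\beta$ is $\beta\,(E[\Phi T]-E[B_1])$. Now $\Phi$ and the $B_j$ are functions of $V$, and $E[T\mid V]\ge0$. Thus
$$
0\le E[\Phi T]\le2\sum_{j=1}^\ell E[B_jT]=2E[B_1]-2E[B_{\ell+1}]\le2E[B_1],
$$
so that $|E[\Phi T]-E[B_1]|\le E[B_1]$. ∎

## 4 MSE reduction

### 4.1 Preliminaries

Let $\mathrm{MSE}(\hat\beta;\beta)=E[(\hat\beta-\beta)^2]$, the value $+\infty$ being allowed. Adding the conditional variance and the squared conditional bias from (2.1), we get
$$
\mathrm{MSE}(\hat\beta_\psi;\beta)=\tau^2E\bigg[\frac{\psi^2(V)}{\|U\|^2}\bigg]+\beta^2E\big[\{\psi(V)T-1\}^2\big].\tag{4.1}
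$$
This is also Tsukuma's starting point. Kubokawa and Robert (1994) connected the last expectation with the control problem studied by Zaman (1981) and Berger et al. (1982).

### 4.2 Main result and some examples

**Theorem 4.1** (Tsukuma (2018, Theorem 4.1)) *Let $\psi$ and $\bar\psi$ be measurable functions such that, for all $v\in(0,1)$, we have $\psi^2(v)\le\bar\psi^2(v)$ and*
$$
\Delta(v)=\psi^2(v)-\bar\psi^2(v)-2(p+m-2)\,v\,\{\psi(v)-\bar\psi(v)\}\le0 .
$$
*Then $\mathrm{MSE}(\hat\beta_\psi;\beta)\le\mathrm{MSE}(\hat\beta_{\bar\psi};\beta)$ at every parameter value.*

**Proof.** The first term of (4.1) is no larger for $\psi$ than for $\bar\psi$. For the second term, condition on $V$ and omit the argument of $\psi$ and $\bar\psi$. Since $\psi^2-\bar\psi^2\le0$, Lemma 2.1 gives
$$
\begin{aligned}
E[(\psi T-1)^2\mid V]-E[(\bar\psi T-1)^2\mid V]
&=(\psi^2-\bar\psi^2)\,E[T^2\mid V]-2(\psi-\bar\psi)\,E[T\mid V]\\
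&\le\frac{E[T\mid V]}{(N-2)V}\,\Delta(V)\le0 .
\end{aligned}
$$
Both conditional expectations on the left are finite and nonnegative, so their means are ordered in the same way. ∎

If $\hat\beta_{\bar\psi}$ has finite MSE and $\psi^2(V)<\bar\psi^2(V)$ with positive probability, the first term of (4.1) makes the improvement strict.

**Example 4.1** Put $k=p+m-2$. Then $\Delta(v)=\{\psi(v)-kv\}^2-\{\bar\psi(v)-kv\}^2$. For $\bar\psi\ge0$, the theorem therefore applies whenever
$$
\max\big[0,\min\{\bar\psi(v),\,2kv-\bar\psi(v)\}\big]\le\psi(v)\le\bar\psi(v).
$$
The lower bound is the truncation in Tsukuma's Example 4.1. The range also contains the rule $\min\{\bar\psi(v),kv\}$ of Kubokawa–Robert type. □

**Example 4.2** The constant $k$ produced by (2.2) cannot be replaced in Theorem 4.1 by any $c\in[0,k)$. The pair $\psi(v)=cv$, $\bar\psi(v)=kv$ would satisfy the altered hypotheses. Both MSEs are finite, because $V^2/\|U\|^2\le\|D\|^{-2}$. By (4.1), the coefficient of $\beta^2$ in $\mathrm{MSE}(\hat\beta_\psi;\beta)-\mathrm{MSE}(\hat\beta_{\bar\psi};\beta)$ is
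$$
(k-c)\{2E[A]-(k+c)E[A^2]\},\qquad A=VT.
$$
Take $\sigma=1$ and $\mu=(\epsilon,0,\dots,0)^t$, and let $G\sim\mathcal N_N(0,I_N)$. By dominated convergence and the independence of $\|G\|$ and $G/\|G\|$,
$$
\frac{E[A]}{E[A^2]}=\frac{E[\epsilon^{-1}G_1\sinh(\epsilon G_1)/\|G\|^2]}{E[G_1^2\cosh(\epsilon G_1)/\|G\|^4]}\longrightarrow\frac1{E[\|G\|^{-2}]}=k\qquad(\epsilon\to0).
$$
The coefficient is thus positive for small $\epsilon$, and $\hat\beta_\psi$ is then the worse estimator for large $|\beta|$. □

## 5 Remarks

We close with three comments on the scope and the sources of the argument.

(i) The proof of Theorem 4.1 does not need normality. Lemma 2.1 holds, with the same proof, whenever $D$ has a density of the form $f(\|d-\mu\|^2)$ and $E[\|D\|^{-2}]<\infty$. Suppose also that $E[Z\mid D]=\beta\xi$ and $E[\|Z\|^2]<\infty$. Then (4.1) holds with $\operatorname{Var}(\hat\beta^{LS}\mid D)$ in place of $\tau^2/\|U\|^2$, and Theorem 4.1 follows with the same constant. In (1.1), for instance, the $\varepsilon_{ij}$ may jointly follow a spherical multivariate $t$ distribution, independently of centered errors $\delta_i$ with finite variances.

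(ii) Under normality, the inequality of Lemma 2.1 is implicit in Tsukuma's series. Our proof of Theorem 4.1 combines the two hypotheses in the way that he does for each term of the series. The contribution here is to isolate the inequality and prove it directly, which makes the series unnecessary.

(iii) The ingredients of that direct proof are classical. Adjoining a residual vector is standard in shrinkage estimation under spherical symmetry (Cellier et al. (1989)). The upper bound in (2.2) is one half of the Hermite–Hadamard inequality. Pairing the two points at which a line meets a sphere goes back to Newton's shell theorem. Brown and Zhao (2012) use a different pair of equally likely points in a heuristic account of the Stein effect.

## Appendix

### A The case of known variance

Let $\sigma^2=1$ be known, put $Q=\|U\|^2$, and consider estimators $\psi(Q)\hat\beta^{LS}$. The sign symmetrization familiar from the control problem (compare Zaman (1981)) is now enough.

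Given that $U\in\{u,-u\}$, the two points have odds $e^x:e^{-x}$, where $x=u^t\xi$. The conditional means of $T$ and $T^2$ are therefore $x\tanh(x)/Q$ and $x^2/Q^2$. Since $0\le x\tanh x\le x^2$,
$$
0\le E[T\mid Q]\le Q\,E[T^2\mid Q].
$$
The proof of Theorem 4.1 now applies with conditioning on $Q$, and with $Q$ in place of $(N-2)V$. Hence $\psi(Q)\hat\beta^{LS}$ has no larger MSE than $\bar\psi(Q)\hat\beta^{LS}$ if, for all $w>0$,
$$
\psi^2(w)\le\bar\psi^2(w)\quad\text{and}\quad\psi^2(w)-\bar\psi^2(w)-2w\{\psi(w)-\bar\psi(w)\}\le0 .
$$
This is the MSE result of Tsukuma (2018, Appendix A).
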